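\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb E}
\newcommand{\EQ}{\mathbb E_{\mathbb Q}}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathcal F}
\newcommand{\pauli}{\boldsymbol\sigma}

\title{On exponential stability of spin-$J$ quantum filters\\ under arbitrary feedback rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a spin-$J$ system whose component $J_z$ is monitored with strength $M$ and efficiency $\eta\in(0,1]$, together with a filter that has the correct parameters but a wrong initial state. The Hamiltonian is linear in the spin operators, and its coefficients are arbitrary causal, locally integrable functions of the record. When the support of the estimated initial state contains that of the actual one, we prove that the fidelity tends to one exponentially, almost surely and in mean, at a rate at least $c_J\eta M$. The constant $c_J>0$ depends on $J$ alone. For the Hamiltonian $\omega J_z+u(\hat\rho)J_y$, with $u$ Lipschitz and nonzero at every eigenstate of $J_z$, the almost sure rate holds for all initial states. The order $\eta M$ of the mean rate is optimal. Our constant is not explicit in general, but for spin-$\frac12$ we obtain the best uniform mean rate, $\eta M/2$. A spin-one example shows that convergence can fail for a Hamiltonian quadratic in the spin.
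\end{abstract}

\noindent\textbf{Keywords:} Filter stability; Quantum feedback; Angular momentum systems; Inefficient detection; Fidelity.

\section{Introduction}

The conditional state of a continuously monitored quantum system solves a stochastic master equation driven by the measurement record \citep{Bel,BG}. An experimenter who does not know the initial state solves this equation from a guess, and computes the control from the resulting estimate. One then needs to know whether the error made at time zero disappears, and how fast. The fidelity between the actual and the estimated state is a sub-martingale \citep{Rou,APR}, but this does not identify its limit.

Most convergence results concern dynamics without feedback. An observability criterion was given by \citet{vH}, and non-demolition measurements were treated by \citet{BP}. For perfect detection, the absence of dark subspaces in the sense of \citet{MK} implies stability \citep{BFPP,ABP}, and \citet{BAGG} prove exponential convergence of the mean fidelity in discrete time. For imperfect detection, \citet{ABBP} give a necessary and sufficient condition for stability, without a rate, when a fixed instrument with irreducible channel is repeated. A recent survey is \citet{LZGD}.

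In closed loop, \citet{LAM19} considered spin-$\frac12$ systems with a $\mathcal C^1$ feedback $u(\hat\rho)$. Their main result states that, almost surely, the fidelity tends to one or the estimate approaches the eigenstates of the measurement operator. If $u$ is nonzero at both eigenstates, the fidelity tends to one. No rate is given, and higher spins are discussed only heuristically. Later work \citep{LAM21,LA} treats higher dimensions, and also errors in the parameters, for feedback laws designed to drive the system to a prescribed eigenstate or eigenspace. Bounds valid for all feedback laws appear in \citet{Liu}, where they limit from above the speed of purification. A lower bound on the speed of forgetting faces a different obstacle, since fast feedback can protect information from a continuous measurement \citep{AWM}.

In this paper, we show that rotations of a spin can never provide such protection. We assume that the parameters are known and that the Hamiltonian is linear in the spin operators. Our results are as follows.
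\begin{itemize}
\item Let $J$ and $\eta\in(0,1]$ be arbitrary, and let the control be causal and locally integrable. If the support of $\hat\rho_0$ contains that of $\rho_0$, the filter converges at a rate at least $c_J\eta M$, almost surely and in mean. Without the support condition, almost surely either the fidelity tends to one at least at this rate or it tends to zero (Theorem~\ref{thm:main}).
\item For the state feedback model of \citet{LAM19}, we describe the second alternative and exclude it when $u$ is nonzero at the eigenstates of $J_z$ (Theorem~\ref{thm:state}). This extends their result to every spin, with an exponential rate that does not depend on $u$.
\item No uniform mean rate can exceed $\eta M/2$, and this value is achieved for spin-$\frac12$. Linearity of the Hamiltonian cannot be dropped (Section~\ref{sec:sharp}).
\end{itemize}
To our knowledge, for $J\ge1$ even convergence without a rate was not known for general feedback laws. Since the gain is unbounded, our proof has to rule out limits of faster and faster controls. It does so by compactness and algebraic geometry, and therefore gives no explicit value of $c_J$.

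\section{Model description}\label{sec:model}

Let $J\in\{\frac12,1,\frac32,\dots\}$ and $N=2J+1$. The actual state $\rho_t$ and its estimate $\hat\rho_t$ are the solutions, starting at $\rho_0$ and $\hat\rho_0$, of the same equation
\begin{equation}\label{eq:sme}
\begin{split}
d\rho_t={}&-i[H_t,\rho_t]\,dt-\tfrac M2[J_z,[J_z,\rho_t]]\,dt\\
&+\sqrt{\eta M}\big(J_z\rho_t+\rho_tJ_z-2\Tr(J_z\rho_t)\rho_t\big)\big(dY_t-2\sqrt{\eta M}\Tr(J_z\rho_t)\,dt\big),
\end{split}
\end{equation}
where
\begin{itemize}
\item both states lie in the set $\mathcal S_N$ of $N\times N$ density matrices, $M>0$ and $\eta\in(0,1]$;
\item $J_x,J_y,J_z$ are the spin-$J$ matrices. In an orthonormal basis $e_0,\dots,e_{2J}$ one has $J_ze_k=(J-k)e_k$, and $J_y$ has nonzero entries exactly next to the diagonal. We put $\Pi_k=e_ke_k^*$ and $L_n=n_xJ_x+n_yJ_y+n_zJ_z$ for $n\in\R^3$;
\item under the physical probability $\PP$, the record satisfies $dY_t=dW_t+2\sqrt{\eta M}\Tr(J_z\rho_t)\,dt$, with $W$ a Wiener process and $\rho_t$ the actual state. Its filtration is $(\mathcal Y_t)$;
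\item $H_t=L_{b_t}$, where $b$ is an \emph{admissible control}, that is, a $(\mathcal Y_t)$-predictable process in $\R^3$ whose paths are almost surely locally integrable.
\end{itemize}
If $u:\mathcal S_N\to\R$ is Lipschitz and $\omega\in\R$, the state feedback
\begin{equation}\label{eq:statefb}
H_t=\omega J_z+u(\hat\rho_t)J_y
\end{equation}
is admissible, because the equation for $\hat\rho_t$ has a unique strong solution driven by $Y$; see \citet{MvH}.

We write $\|\cdot\|_1$ for the trace norm and $\|\cdot\|$ for the Hilbert--Schmidt or Euclidean norm. For positive semidefinite matrices of any trace, set
\[
\F(\sigma,\tau)=\|\sqrt\sigma\sqrt\tau\|_1^2,\qquad \Delta(\sigma,\tau)=\Tr\sigma\Tr\tau-\F(\sigma,\tau)\ge0 .
\]
The fidelity of interest is $\F_t=\F(\rho_t,\hat\rho_t)$. The Fuchs--van de Graaf inequality gives $1-\F_t\le\|\rho_t-\hat\rho_t\|_1$. We refer to \citet[Chapter 3]{Wat} for this and the other standard properties of $\F$.

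In all proofs we rescale time so that $\eta M=1$, and we put $\lambda=1/\eta\in[1,\infty)$. Let $\dot U_t=-iH_tU_t$ with $U_0=I$. Then $U_t^*J_zU_t=L_{n_t}$ for a unit vector $n_t$. Conjugating both states by $U_t^*$ removes the Hamiltonian and changes neither $\F_t$ nor the trace distance. In this rotating frame, the linear form of \eqref{eq:sme} is
\begin{equation}\label{eq:lin}
dX_t=\lambda\,\mathcal D_{n_t}X_t\,dt+\mathcal G_{n_t}X_t\,dY_t,\qquad
\mathcal D_nX=-\tfrac12[L_n,[L_n,X]],\quad \mathcal G_nX=L_nX+XL_n .
\end{equation}
We study \eqref{eq:lin} for every predictable process $n_t$ in the unit sphere $\mathbb S^2$, which we call an \emph{axis process}, and we write $X_t=\Phi_tX_0$.

Let $\QQ$ be the probability on path space under which $Y$ is a Wiener process. We use the standard construction of the model from \eqref{eq:lin} \citep{BG}. The processes $Z_t=\Tr\Phi_t\rho_0$ and $\hat Z_t=\Tr\Phi_t\hat\rho_0$ are stochastic exponentials with integrands bounded by $2J$, and
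\[
\rho_t=\frac{\Phi_t\rho_0}{Z_t},\qquad \hat\rho_t=\frac{\Phi_t\hat\rho_0}{\hat Z_t},\qquad \frac{d\PP}{d\QQ}\Big|_{\mathcal Y_t}=Z_t .
\]
Expectations under $\PP$ and $\QQ$ are denoted by $\E$ and $\EQ$. The map $\Phi_t$ is completely positive. Indeed, by It\^o's formula, $\Phi_tX$ is the average of $R_tXR_t^*$ over an independent Wiener process $Y'$, where
\begin{equation}\label{eq:kraus}
dR_t=-\tfrac\lambda2L_{n_t}^2R_t\,dt+L_{n_t}R_t\big(dY_t+i\sqrt{\lambda-1}\,dY'_t\big),\qquad R_0=I .
\end{equation}
Given $\mathcal Y_s$, the shifted process $(n_{s+t})_{t\ge0}$ is an axis process for the $\QQ$-Wiener process $Y_{s+t}-Y_s$. Hence an estimate valid for all axis processes can be applied conditionally from any time $s$. We refer to this as \emph{restarting}.

Two properties of the spin matrices will be used repeatedly.
\begin{itemize}
\item[(S)] For $n\ne0$, the eigenvalues of $L_n$ are simple.
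\item[(I)] If $X$ is not a scalar matrix, then $\{n\in\R^3:[L_n,X]=0\}$ has dimension at most one.
\end{itemize}
Property (I) follows from $[L_n,L_m]=iL_{n\times m}$ and Schur's lemma.

\section{Convergence property of quantum spin-$J$ systems}\label{sec:conv}

For $\sigma,\tau\in\mathcal S_N$ we write $\sigma_t=\Phi_t\sigma$ and $\tau_t=\Phi_t\tau$. Most of this section is devoted to bounding $\EQ\sqrt{\Delta(\sigma_T,\tau_T)}$ away from one, uniformly in the states, the axis process and $\lambda$. We then iterate this bound.

\subsection{Preliminary results}

\begin{lemma}\label{lem:basic}
Let $T>0$ and $p\ge2$. There is a constant $C=C(J,T,p)$ such that the following hold for all $\lambda\ge1$, all axis processes and all $t\le T$.
\begin{enumerate}
\item[(a)] Let $X_0$ be Hermitian with $\|X_0\|\le2$. Let $X^\circ$ solve \eqref{eq:lin} with the same initial value and axis process as $X$, but with $\lambda=1$. Then
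\[
\EQ\|X_t\|^p\le C,\qquad \lambda\,\EQ\int_0^T\|[L_{n_s},X_s]\|^2ds\le C,\qquad \EQ\|X_t-X_t^\circ\|^2\le C(\lambda-1)^2 .
\]
\item[(b)] For $\sigma,\tau\in\mathcal S_N$, one has $\EQ(1/\Tr\sigma_t)\le C$ and $\EQ\sqrt{\Delta(\sigma_t,\tau_t)}\le1$. Moreover $\sqrt{\F(\sigma_t,\tau_t)}$ is a $\QQ$-sub-martingale.
\end{enumerate}
\end{lemma}

\begin{proof}
It\^o's formula gives
\[
d\|X_t\|^2=\big(\|\mathcal G_{n_t}X_t\|^2-\lambda\|[L_{n_t},X_t]\|^2\big)dt+2\Tr(X_t\,\mathcal G_{n_t}X_t)\,dY_t .
\]
The term containing $\lambda$ is nonpositive and $\|\mathcal G_nX\|\le2J\|X\|$. The first bound in (a) follows from Gronwall's lemma, and the second by taking expectations. The difference $X-X^\circ$ solves the equation for $\lambda=1$ with the forcing term $(\lambda-1)\mathcal D_{n_t}X_t$, which gives the third.

In (b), the first bound holds for any stochastic exponential with bounded integrand. The second follows from $\sqrt{\Delta(\sigma_t,\tau_t)}\le\frac12(\Tr\sigma_t+\Tr\tau_t)$. Finally, $\sqrt{\F(\sigma,\tau)}$ is the maximum of $|\Tr K|$ over the matrices $K$ such that $\left(\begin{smallmatrix}\sigma&K\\K^*&\tau\end{smallmatrix}\right)\ge0$. For an optimal $K$, complete positivity yields
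\[
\EQ\sqrt{\F(\sigma_t,\tau_t)}\ge\EQ|\Tr\Phi_tK|\ge|\Tr K|=\sqrt{\F(\sigma,\tau)},
\]
since $\Tr\Phi_tK$ is a martingale. Restarting gives the sub-martingale property.
\end{proof}

We call a sequence of data $(\lambda_k,n^k,\sigma^k,\tau^k)$, with $\sigma^k,\tau^k\in\mathcal S_N$, \emph{critical on $[0,T]$} if $\EQ\sqrt{\Delta(\sigma^k_T,\tau^k_T)}\to1$. The \emph{occupation measure} of a process is its law under $\QQ$ at an independent time uniformly distributed on $[0,T]$.

\begin{lemma}\label{lem:crit}
Along a critical sequence, the occupation measures of $(\sigma^k_t,\tau^k_t,n^k_t)$ are tight. Every limit point is carried by $\mathcal K\times\mathbb S^2$, where
\[
\mathcal K=\{(\sigma,\tau):\ \sigma,\tau\ge0,\ \sigma\tau=0,\ \Tr\sigma=\Tr\tau>0\}.
\]
\end{lemma}

\begin{proof}
Tightness follows from Lemma~\ref{lem:basic}(a). Omit the index $k$, and put $m=\frac12\Tr(\sigma_T+\tau_T)$ and $\Delta=\Delta(\sigma_T,\tau_T)$. Then $\EQ m=1$, and by the Cauchy--Schwarz inequality
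\[
\EQ\sqrt{\tfrac14(\Tr\sigma_T-\Tr\tau_T)^2+\F(\sigma_T,\tau_T)}=\EQ\sqrt{m^2-\Delta}\le\sqrt{2\,\EQ(m-\sqrt\Delta)}\longrightarrow0 .
\]
Both $|\Tr\sigma_t-\Tr\tau_t|$ and $\sqrt{\F(\sigma_t,\tau_t)}$ are sub-martingales, so their means tend to zero uniformly on $[0,T]$. Thus both functions vanish almost everywhere for a limit measure, and $\F(\sigma,\tau)=0$ means $\sigma\tau=0$. The bound on $\EQ(1/\Tr\sigma_t)$ shows that the traces stay positive in the limit.
\end{proof}

The next lemma replaces a limit measure by a smooth geometric object. Occupation measures are a classical tool in stochastic control \citep{Sto}, and the tangency conditions below are those of stochastic invariance \citep{DF}. To obtain smoothness we use the following standard facts \citep{BCR}.
\begin{itemize}
\item A semialgebraic set has the same dimension as its real Zariski closure.
\item Outside an algebraic subset of smaller dimension, a real algebraic set is a smooth manifold. It is defined locally by generators of its ideal that have independent differentials.
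\item A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on a smooth semialgebraic manifold is smooth on a dense open semialgebraic subset.
\end{itemize}

\begin{lemma}\label{lem:tangent}
Let $E$ be a finite-dimensional real vector space and $K\subset E$ a semialgebraic set. Let $B_n$ and $A_n$ be linear operators on $E$ whose entries are, respectively, linear and quadratic forms in $n\in\R^3$. Consider solutions of
\[
d\xi^k_t=\lambda_kA_{n^k_t}\xi^k_t\,dt+B_{n^k_t}\xi^k_t\,dY_t
\]
with axis processes $n^k$, uniformly bounded initial values and $\lambda_k\to\lambda<\infty$. Suppose that the occupation measures of $(\xi^k_t,n^k_t)$ converge weakly to a measure $\nu$ carried by $K\times\mathbb S^2$.

Then there exist a nonempty smooth semialgebraic manifold $\Sigma\subset K$, an integer $l\in\{1,2,3\}$, and smooth maps $n_1,\dots,n_l,m:\Sigma\to\R^3$ with the following properties. At each $\xi\in\Sigma$, the $n_j$ are linearly independent, $\sum_j\|n_j\|^2=1$, and the vectors
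\begin{equation}\label{eq:tangent}
B_{n_1}\xi,\ \dots,\ B_{n_l}\xi,\qquad \sum_{j=1}^l\big(\lambda A_{n_j}-\tfrac12B_{n_j}^2\big)\xi+B_m\xi
\end{equation}
are tangent to $\Sigma$.
\end{lemma}

\begin{proof}
Let $\bar\nu$ be the first marginal of $\nu$. Put
\[
\mathcal L_nF(\xi)=\lambda\,DF(A_n\xi)+\tfrac12D^2F(B_n\xi,B_n\xi),
\]
and let $\mathcal L^k_n$ be the same operator with $\lambda_k$. All moments of $\xi^k_t$ are bounded uniformly in $k$ and $t\le T$. Let $F$ be smooth, with derivatives of polynomial growth, and suppose $F=0$ $\bar\nu$-almost everywhere. For $\chi\in\mathcal C^1_c((0,T))$, It\^o's formula gives
\[
\EQ\int_0^T\chi(t)\,\mathcal L^k_{n^k_t}F(\xi^k_t)\,dt=-\EQ\int_0^T\chi'(t)F(\xi^k_t)\,dt\longrightarrow0 .
\]
Since $\EQ|\mathcal L^k_{n^k_t}F(\xi^k_t)|$ is uniformly bounded, we may then let $\chi$ increase to $1$, and obtain $\int\mathcal L_nF\,d\nu=0$. Apply this first to $F^2$, and then to $FG$ with $G\in\mathcal C^\infty_c(E)$. We find
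\begin{equation}\label{eq:two}
\int\big(DF(B_n\xi)\big)^2d\nu=0,\qquad \int G\,\mathcal L_nF\,d\nu=0 .
\end{equation}

Let $\mathcal Z$ be the real Zariski closure of the support of $\bar\nu$, and let $F_1,\dots,F_s$ generate its ideal. For fixed $\xi$, the quantities $(DF_i(B_n\xi))^2$ and $\mathcal L_nF_i(\xi)$ are linear forms in the matrix $nn^\top$. Let $S$ be the set of $\xi\in K\cap\mathcal Z$ for which some real positive semidefinite matrix $a$ of trace one annihilates all these forms. This set is semialgebraic. By \eqref{eq:two} we have $\bar\nu(S)=1$, since the conditional mean of $nn^\top$ given $\xi$ is such a matrix. Hence $S$ is Zariski dense in $\mathcal Z$ and $\dim S=\dim\mathcal Z$.

For $\xi\in S$, select semialgebraically a matrix $a$ and a decomposition $a=\sum_{j\le l}n_jn_j^\top$ with independent $n_j$. The facts recalled above provide a nonempty open semialgebraic subset $\Sigma$ of the nonsingular part of $\mathcal Z$, contained in $S$, on which $l$ is constant and the $n_j$ are smooth. On $\Sigma$,
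\[
DF_i(B_{n_j}\xi)=0,\qquad \sum_j\mathcal L_{n_j}F_i(\xi)=0 .
\]
The tangent space of $\Sigma$ is the common kernel of the $DF_i$, so $B_{n_j}\xi$ is tangent. Let $\dot n_j$ be the derivative of $n_j$ along this vector field. Differentiating the first identity along the same field gives
\[
D^2F_i(B_{n_j}\xi,B_{n_j}\xi)=-DF_i(B_{n_j}^2\xi+B_{\dot n_j}\xi).
\]
Substitution in the second identity proves the lemma, with $m=-\frac12\sum_j\dot n_j$.
\end{proof}

\subsection{Perfect detection}

When $\lambda=1$, we have $\Phi_tX=R_tXR_t^*$. We view a pair $\xi=(x,y)$ of vectors of $\C^N$ as an $N\times2$ matrix, and set
\[
\mathcal K_0=\{\xi:\ \xi^*\xi\text{ is a positive multiple of the identity}\}=\{(x,y):(xx^*,yy^*)\in\mathcal K\}.
\]
Identify $\C^N$ with the symmetric power $\mathrm{Sym}^{2J}\C^2$, that is, with binary forms of degree $2J$, through $e_k=\binom{2J}k^{1/2}z_0^{2J-k}z_1^k$. A $2\times2$ matrix $h$ acts by $(\pi(h)x)(\mathbf z)=x(h^\top\mathbf z)$. The map $\pi$ is multiplicative, $\pi(h^*)=\pi(h)^*$, and $\pi(e^{s\,n\cdot\pauli/2})=e^{sL_n}$, where $\pauli$ is the vector of Pauli matrices. For $\alpha\in\C^2$ one has $\langle\alpha^{\otimes2J},x\rangle=x(\bar\alpha)$. In the coordinate $z=z_1/z_0$,
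\begin{equation}\label{eq:vn}
L_n=v_n\partial_z-Jv_n',\qquad v_n(z)=\tfrac12n_x(1-z^2)-\tfrac i2n_y(1+z^2)-n_zz .
\end{equation}
The $v_n$ span the polynomials of degree at most two over $\C$, and
\begin{equation}\label{eq:bracket}
v_nv_m'-v_mv_n'=i\,v_{n\times m}.
\end{equation}

\begin{lemma}\label{lem:fibre}
For $\xi=(x,y)\in\mathcal K_0$, let $\mathcal R_\xi$ be the set of $r$ in the open unit ball of $\R^3$ such that $\xi^*\pi(I+r\cdot\pauli)\xi$ is a scalar matrix.
\begin{enumerate}
\item[(a)] If $\mathcal R_\xi$ is infinite, then $x$ and $y$ have a common zero in $\C\mathrm P^1$.
\item[(b)] The semialgebraic set $\mathcal R_\xi$ has dimension at most one.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The nonzero complex matrices $h$ for which $\xi^*\pi(h)\xi$ is scalar define an algebraic subset of $\C\mathrm P^3$. It is infinite, so it has positive dimension and meets the hypersurface $\det h=0$. At such a point $h=\alpha\beta^*$, and
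\[
\xi^*\pi(h)\xi=(\xi^*\alpha^{\otimes2J})(\xi^*\beta^{\otimes2J})^* .
\]
A scalar $2\times2$ matrix of rank at most one is zero. Hence $\bar\alpha$ or $\bar\beta$ is a common zero of $x$ and $y$.

(b) We first show that $\mathcal R_\xi$ is compact. Otherwise there are $r_k\in\mathcal R_\xi$ such that $h_k=(I+r_k\cdot\pauli)^{1/2}$ converges to a matrix $h$ of rank one. Since $\pi(h_k)\xi\in\mathcal K_0$, a subsequence of suitable scalar multiples of these pairs converges to an orthonormal pair $(x_\infty,y_\infty)$. The rational function $y/x$ is a continuous self-map of $\C\mathrm P^1$. For all but finitely many $[\mathbf z]$, it follows that
\[
(y_\infty/x_\infty)([\mathbf z])=\lim_k\,(y/x)([h_k^\top\mathbf z])=(y/x)([h^\top\mathbf z]).
\]
The right-hand side is constant, which contradicts the independence of $x_\infty$ and $y_\infty$.

The set $\mathcal R_\xi$ is the common zero set in the ball of three real polynomials $\phi_1,\phi_2,\phi_3$. They are the real and imaginary parts of the off-diagonal entry of $\xi^*\pi(I+r\cdot\pauli)\xi$, and the difference of its diagonal entries. By compactness, they are not all zero.

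The entries of $\pi(r_0I+r\cdot\pauli)$ are linear combinations of functions $(r_0c_0+r\cdot c)^{2J}$, with $c_0=\alpha^*\beta$ and $c=\alpha^*\pauli\beta$. Since $c\cdot c=c_0^2$, they solve the wave equation in $(r_0,r)$. By homogeneity, each $\phi_k$ therefore satisfies
\begin{equation}\label{eq:pde}
\sum_{i,j}(\delta_{ij}-r_ir_j)\partial_i\partial_j\phi_k+2(2J-1)\,r\cdot\nabla\phi_k-2J(2J-1)\phi_k=0 .
\end{equation}

Suppose that $\dim\mathcal R_\xi\ge2$. Polynomials in three variables with no common factor have a common zero set of dimension at most one. Hence the $\phi_k$ have a common irreducible real factor $\phi$ whose zero set in the ball has dimension two. The same fact, applied to $\phi$ and a nonzero partial derivative of $\phi$, shows that $\nabla\phi\ne0$ at some zero of $\phi$ in the ball. So $\phi$ takes both signs there.

As $\mathcal R_\xi$ is compact, $\phi$ has a constant sign, say positive, on a shell $1-\epsilon<\|r\|<1$. The set $O=\{r:\|r\|<1,\ \phi(r)<0\}$ is thus nonempty, open and relatively compact in the ball, and the $\phi_k$ vanish on its boundary. Equation \eqref{eq:pde} is uniformly elliptic on $O$ and its zeroth order coefficient is nonpositive. By the weak maximum principle \citep[Section 3.1]{GT}, the $\phi_k$ vanish on $O$. They then vanish identically, a contradiction.
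\end{proof}

We now prove that $R_t$ contracts areas in mean, whatever the axis process. The use of exterior squares for quantum trajectories goes back to \citet{BFPP}.

\begin{lemma}\label{lem:area}
There is $\theta_0<1$, depending only on $J$, such that for $\lambda=1$, every axis process and all $x,y\in\C^N$,
\[
\EQ\|R_1x\wedge R_1y\|\le\theta_0\|x\wedge y\|,\qquad\text{where }\|x\wedge y\|^2=\|x\|^2\|y\|^2-|\langle x,y\rangle|^2 .
\]
\end{lemma}

\begin{proof}
It suffices to consider orthonormal pairs. Note that $\|x\wedge y\|^2=\Delta(xx^*,yy^*)$. If the lemma fails, there is a critical sequence of pure states on $[0,1]$. By Lemma~\ref{lem:crit}, we can apply Lemma~\ref{lem:tangent} to a subsequence of the pairs $(R_tx,R_ty)$, with $K=\mathcal K_0$, $B_n=L_n$ and $A_n=-\frac12L_n^2$. We show in four steps that the resulting manifold $\Sigma$ cannot exist.

\smallskip\noindent\emph{Step 1: there is a single axis, and it moves.}
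Starting from $\xi\in\Sigma$, follow successively the fields $L_{n_j}\xi$ for small times $s_1,\dots,s_l$. The point reached has the form $\pi(\gamma(s))\xi\in\mathcal K_0$, where $\gamma(s)\in SL_2(\C)$ is smooth and
\[
\gamma(s)^*\gamma(s)=I+\sum_js_j\,n_j\cdot\pauli+o(\|s\|).
\]
After normalizing the trace, we see that $\mathcal R_\xi$ contains an $l$-dimensional manifold. By Lemma~\ref{lem:fibre}, $l=1$ and the two forms of every $\xi\in\Sigma$ have a common zero.

Write $n=n_1$, which is a unit vector, and $v=v_n$. By \eqref{eq:tangent}, the vectors $L_n\xi$ and $(L_n^2-L_m)\xi$ are tangent to $\Sigma$. Below, an \emph{orbit} is an integral curve of $L_n\xi$ defined on an open interval, and a dot denotes differentiation along it. We claim that
\begin{equation}\label{eq:moves}
n\text{ is not constant on any orbit.}
\end{equation}
Otherwise $\xi^*e^{2sL_n}\xi$ would be scalar for $s$ in an interval. Then $\xi^*\Pi\xi$ would be scalar for each spectral projection $\Pi$ of $L_n$. By (S) these matrices have rank at most one, so they would vanish, and $\xi=0$.

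\smallskip\noindent\emph{Step 2: motion of a common zero.}
Choose a common zero $\zeta=\zeta(\xi)$ semialgebraically. After applying a fixed rotation and shrinking $\Sigma$ to an open subset, we may assume that $\zeta$ is finite and smooth. Put $w=z-\zeta$. The nonzero elements of $V=\mathrm{span}(x,y)$ vanish at $\zeta$ to exactly two orders $1\le p<q$. Shrinking $\Sigma$ again, we may assume that $p$ and $q$ are constant and that $V$ has a basis
\[
f=w^p+\sum_{k>p}f_kw^k,\qquad g=w^q+\sum_{k>q}g_kw^k
\]
depending smoothly on $\xi$. Let $P$ be a linear operator such that $P\xi$ is tangent to $\Sigma$, and let $\delta$ denote the derivative in that direction. Since $f$ and $g$ are combinations of $x$ and $y$ with smooth coefficients, $Pf-\delta f$ and $Pg-\delta g$ belong to $V$. That is,
\begin{equation}\label{eq:flag}
Pf+(\delta\zeta)f'-\sum_{k>p}(\delta f_k)w^k\in V,\qquad Pg+(\delta\zeta)g'-\sum_{k>q}(\delta g_k)w^k\in V .
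\end{equation}
For $P=L_n$, the coefficient of $w^{p-1}$ gives $\dot\zeta=-v(\zeta)$.

Suppose $v(\zeta)=0$ throughout $\Sigma$. Then $\zeta$ is constant on an orbit. The real subspace $\{a\in\R^3:v_a(\zeta)=0\}$ is proper, and by \eqref{eq:bracket} it is closed under cross products. It is therefore a line, and $n$ is constant on the orbit, contrary to \eqref{eq:moves}. So, on a smaller $\Sigma$, we may write
\[
v=v_0+v_1w+v_2w^2\qquad\text{with }v_0\ne0 .
\]

\noindent\emph{Step 3: a constraint on the axis.}
Take $P=L_n^2-L_m$ in \eqref{eq:flag}. By \eqref{eq:vn}, $P=v^2\partial_z^2+P_1\partial_z+P_0$ with polynomials $P_0,P_1$. If $p\ge2$, the first element in \eqref{eq:flag} vanishes to order exactly $p-2$, which is impossible. Thus $p=1$. The second element vanishes to order exactly $q-2$, so $q-2=p$ and $q=3$.

Put $c=P_1(\zeta)+\delta\zeta$. The constant term of the first element must vanish, so $c=-2v_0^2f_2$. The second element equals
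\[
6v_0^2\,w+\big(12v_0^2g_4+12v_0v_1+3c\big)w^2+O(w^3).
\]
Since it lies in $V$, it also equals $6v_0^2f+O(w^3)$. Comparing the coefficients of $w^2$, we obtain
\begin{equation}\label{eq:constraint}
\mu v_0+v_1=0,\qquad\text{where }\mu=g_4-f_2 .
\end{equation}

\noindent\emph{Step 4: the constraint freezes the axis.}
Return to $P=L_n$, for which $P+\dot\zeta\partial_z=(v_1w+v_2w^2)\partial_z-J(v_1+2v_2w)$. The first element in \eqref{eq:flag} must be $(1-J)v_1f+O(w^3)$, and the second must be $(3-J)v_1g$. The coefficients of $w^2$ and $w^4$, respectively, give
\[
\dot f_2=v_1f_2+(1-2J)v_2,\qquad \dot g_4=v_1g_4+(3-2J)v_2 .
\]
Hence $\dot\mu=v'(\zeta)\mu+v''(\zeta)$. Define a real-linear map $\ell:\R^3\to\C$, depending on the point of the orbit, by $\ell(a)=\mu v_a(\zeta)+v_a'(\zeta)$. For fixed $a$, using $\dot\zeta=-v(\zeta)$ and \eqref{eq:bracket}, we get
\[
\dot\ell(a)=\mu\,(v_av'-vv_a')(\zeta)+(v_av'-vv_a')'(\zeta)=-i\,\ell(n\times a).
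\]
Equation \eqref{eq:constraint} says that $\ell(n)=0$. Differentiating it twice gives
\[
\ell(\dot n)=0,\qquad \ell(\ddot n)=i\,\ell(n\times\dot n).
\]
By \eqref{eq:moves}, there is a point where $\dot n\ne0$. At that point $n,\dot n,n\times\dot n$ form a basis of $\R^3$. Expanding $\ddot n$ in this basis shows that $\ell(\ddot n)$ is a \emph{real} multiple of $\ell(n\times\dot n)$. Therefore $\ell(n\times\dot n)=0$, and $\ell=0$. By complex linearity, $\mu Q(\zeta)+Q'(\zeta)=0$ for every polynomial $Q$ of degree at most two. This is false for $Q=z-\zeta$, and the lemma follows.
\end{proof}

\subsection{Imperfect detection}

\begin{proposition}\label{prop:key}
There are $T>0$ and $\theta<1$, depending only on $J$, such that
\[
\EQ\sqrt{\Delta(\Phi_T\sigma,\Phi_T\tau)}\le\theta
\]
for all $\lambda\ge1$, all axis processes and all $\sigma,\tau\in\mathcal S_N$.
\end{proposition}

\begin{proof}
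First let $\lambda=1$. Take spectral decompositions $\sigma=\sum p_ix_ix_i^*$ and $\tau=\sum q_jy_jy_j^*$. Since $\F(\sigma_T,\tau_T)\ge\Tr(\sigma_T\tau_T)$, we have
\[
\sqrt{\Delta(\sigma_T,\tau_T)}\le\sum_{i,j}\sqrt{p_iq_j}\,\|R_Tx_i\wedge R_Ty_j\| .
\]
For integer $T$, Lemma~\ref{lem:area} and restarting bound the mean of the right-hand side by $N\theta_0^T$. Fix $T$ such that $N\theta_0^T\le\frac12$.

If no $\theta<1$ works for this $T$, there is a critical sequence on $[0,T]$. We may assume that $\lambda_k\to\lambda\in[1,\infty]$ and that the occupation measures converge. We rule out each value of $\lambda$.

\smallskip\noindent\emph{Case $\lambda=1$.}
The function $\sqrt\Delta$ is continuous and has linear growth. By Lemma~\ref{lem:basic}(a), replacing $\lambda_k$ by $1$ changes $\EQ\sqrt{\Delta(\sigma^k_T,\tau^k_T)}$ by $o(1)$. This contradicts the bound $\frac12$.

\smallskip\noindent\emph{Case $1<\lambda<\infty$.}
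Apply Lemmas~\ref{lem:crit} and~\ref{lem:tangent} with $K=\mathcal K$, and with $A_n=\mathcal D_n$ and $B_n=\mathcal G_n$ acting on both components. Let $(\sigma,\tau)\in\Sigma$ and $x\in\ker\sigma$. The function $(\sigma',\tau')\mapsto\langle x,\sigma'x\rangle$ on $\Sigma$ is minimal at $(\sigma,\tau)$. Its derivative along the last vector in \eqref{eq:tangent} therefore vanishes:
\[
(\lambda-1)\sum_j\langle L_{n_j}x,\sigma L_{n_j}x\rangle=0 .
\]
Thus $L_{n_1}$ preserves $\ker\sigma$, and commutes with the orthogonal projection $\Pi$ onto the range of $\sigma$.

Along an integral curve of the first field in \eqref{eq:tangent}, we have $\sigma(s)=G_s\sigma G_s^*$ and $\tau(s)=G_s\tau G_s^*$, where $\dot G_s=L_{n_1}G_s$ and $G_0=I$. The range of $\sigma(s)$ is transported by $G_s$, so
\[
\dot\Pi=(I-\Pi)L_{n_1}\Pi+\Pi L_{n_1}(I-\Pi)=0 .
\]
The constant projection $\Pi$ is not scalar, since $\sigma$ and $\tau$ are nonzero and $\sigma\tau=0$. By (I), the nonzero vector $n_1$ stays parallel to a fixed unit vector $n$. Equality of the traces on $\mathcal K$ now gives $\Tr(e^{2sL_n}(\sigma-\tau))=0$ for $s$ in an interval. So $\sigma-\tau$ is orthogonal to every function of $L_n$. By (S), $\Pi$ is such a function. Hence $\Tr\sigma=\Tr(\Pi(\sigma-\tau))=0$, a contradiction.

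\smallskip\noindent\emph{Case $\lambda=\infty$.}
Let $\nu_k$ be the occupation measure of $(X^k_t,n^k_t)$, where $X^k=\sigma^k-\tau^k$, and let $\nu$ be its limit. By Lemmas~\ref{lem:basic}(a) and~\ref{lem:crit},
\begin{equation}\label{eq:limit}
\Tr X=0,\qquad X\ne0,\qquad [L_n,X]=0\qquad\nu\text{-almost everywhere.}
\end{equation}
We prove by induction on $j$ that $\Tr(L_n^jX)=0$ almost everywhere. The case $j=0$ is in \eqref{eq:limit}.

Let $\mathcal O$ be the set of Hermitian $X$ for which the quadratic form $a\mapsto\|[L_a,X]\|^2$ on $\R^3$ has a simple smallest eigenvalue. It is open and invariant under rotations. On $\mathcal O$, the corresponding unit eigenvector $e(X)$ is defined up to sign and is locally smooth. By (I), a nonscalar Hermitian $X$ that commutes with $L_n$ lies in $\mathcal O$ and has $e(X)=\pm n$.

Take a rotation invariant $\chi\in\mathcal C_c^\infty(\mathcal O)$, and for $0<\epsilon\le1$ set
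\[
F(X)=\chi(X)\Tr\big(L_{e(X)}^jX\big),\qquad G_\epsilon=\sqrt{F^2+\epsilon^2}.
\]
Although $F$ is defined only up to sign, $G_\epsilon$ is a smooth function on all Hermitian matrices. Each local branch of $F$ is constant along $s\mapsto e^{isL_n}Xe^{-isL_n}$. Differentiating twice in $s$ gives
\[
|DF(\mathcal D_nX)|=\tfrac12\big|D^2F(i[L_n,X],i[L_n,X])\big|\le C\|[L_n,X]\|^2 .
\]
The drift of $G_\epsilon(X^k_t)$ is
\[
\frac F{G_\epsilon}\Big(\lambda_kDF(\mathcal D_nX)+\tfrac12D^2F(\mathcal G_nX,\mathcal G_nX)\Big)+\frac{\epsilon^2}{2G_\epsilon^3}\big(DF(\mathcal G_nX)\big)^2 .
\]
By Lemma~\ref{lem:basic}(a), the first term is bounded in $L^1(\nu_k)$, uniformly in $k$ and $\epsilon$. Since $G_\epsilon$ is uniformly bounded, It\^o's formula yields
\[
\int\epsilon^2G_\epsilon^{-3}\big(DF(\mathcal G_nX)\big)^2d\nu_k\le C
\]
with $C$ independent of $k$ and $\epsilon$. The integrand is continuous with compact support, so the same bound holds for $\nu$. By the induction hypothesis, $G_\epsilon=\epsilon$ $\nu$-almost everywhere. Letting $\epsilon\to0$, we conclude that $DF(\mathcal G_nX)=0$ almost everywhere.

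At a point satisfying \eqref{eq:limit}, the vector $\mathcal G_nX$ is the velocity of the curve $e^{sL_n}Xe^{sL_n}$, on which $e(\cdot)=\pm n$ for small $s$. If moreover $\Tr(L_n^jX)=0$, this gives
\[
DF(\mathcal G_nX)=\pm2\chi(X)\Tr(L_n^{j+1}X).
\]
Countably many sets $\{\chi\ne0\}$ cover $\mathcal O$, so the induction is complete. By (S) and \eqref{eq:limit}, $X$ is almost everywhere a polynomial in $L_n$. Hence $\Tr X^2=0$, which contradicts $X\ne0$.
\end{proof}

\subsection{Exponential convergence}

Increasing $\theta$ if necessary, we assume $\theta\ge\frac34$, and we define
\[
c_J=\frac1{2T}\log\frac1\theta>0,\qquad
\mathcal E=\Big\{\limsup_{t\to\infty}\frac1t\log\|\rho_t-\hat\rho_t\|_1\le-c_J\,\eta M\Big\}.
\]
The event $\mathcal E$ and the statements below use the original time unit. On $\mathcal E$, the quantity $1-\F_t$ obeys the same exponential bound.

\begin{theorem}\label{thm:main}
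Let $\eta\in(0,1]$, $M>0$ and $\rho_0,\hat\rho_0\in\mathcal S_N$, and let $H_t=L_{b_t}$ for any admissible control $b$.
\begin{enumerate}
\item[(i)] If $\rho_0\le\kappa\hat\rho_0$ for some $\kappa<\infty$, then $\PP(\mathcal E)=1$ and, for all $t\ge0$,
\[
\E\|\rho_t-\hat\rho_t\|_1^2\le16\sqrt{\kappa(1-\F_0)}\;e^{-2c_J\eta Mt},\qquad
\E(1-\F_t)\le4\kappa^{1/4}e^{-c_J\eta Mt}.
\]
\item[(ii)] For arbitrary initial states, $\PP(\mathcal E\mid\mathcal Y_t)\ge\F_t$ for all $t\ge0$, and $\F_t\to0$ almost surely outside $\mathcal E$.
\end{enumerate}
\end{theorem}

The hypothesis of (i) says that the support of $\hat\rho_0$ contains that of $\rho_0$. For $\hat\rho_0=I/N$, it holds with $\kappa=N$ whatever the actual state.

\begin{proof}
For a Hermitian matrix $X$ with positive and negative parts $X_\pm$, let
\[
\psi(X)=\sqrt{\Tr X_+\Tr X_-}=\tfrac12\sqrt{\|X\|_1^2-(\Tr X)^2}.
\]
By Uhlmann's theorem, any $\sigma,\tau\ge0$ have purifications $x,y$ with $|\langle x,y\rangle|^2=\F(\sigma,\tau)$. Then
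\[
\|\sigma-\tau\|_1^2\le\|xx^*-yy^*\|_1^2=(\Tr\sigma+\Tr\tau)^2-4\F(\sigma,\tau),
\]
which means
\begin{equation}\label{eq:psi}
\psi(\sigma-\tau)\le\sqrt{\Delta(\sigma,\tau)} .
\end{equation}
Write $X=(\Tr X_+)\sigma-(\Tr X_-)\tau$ with $\sigma,\tau\in\mathcal S_N$. Since $\Delta$ is homogeneous of degree one in each argument, \eqref{eq:psi} gives $\psi(\Phi_tX)\le\psi(X)\sqrt{\Delta(\sigma_t,\tau_t)}$. By Lemma~\ref{lem:basic}(b), Proposition~\ref{prop:key} and restarting, $\psi(\Phi_tX)$ is a $\QQ$-super-martingale and
\begin{equation}\label{eq:decay}
\EQ\,\psi(\Phi_tX)\le\theta^{\lfloor t/T\rfloor}\psi(X)\le\tfrac43e^{-2c_Jt}\psi(X).
\end{equation}

(i) We integrate over the family $\rho_0-c\hat\rho_0$, in the spirit of the integral formulas for quantum divergences of \citet{Fre} and \citet{HT}. Set
\[
S_t=\int_0^\kappa\psi\big(\Phi_t(\rho_0-c\hat\rho_0)\big)\frac{dc}c .
\]
By \eqref{eq:psi}, $\psi(\Phi_t(\rho_0-c\hat\rho_0))^2\le cZ_t\hat Z_t(1-\F_t)$. So $S_t$ is a continuous $\QQ$-super-martingale, and $S_0\le2\sqrt{\kappa(1-\F_0)}$.

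Let $\varepsilon_t=\frac12\|\rho_t-\hat\rho_t\|_1$ and substitute $c=sZ_t/\hat Z_t$, with $1-\varepsilon_t\le s\le1$. These values of $c$ lie in $[0,\kappa]$, because $Z_t\le\kappa\hat Z_t$. We have $\Phi_t(\rho_0-c\hat\rho_0)=Z_t(\rho_t-s\hat\rho_t)$, and
\[
\Tr(\rho_t-s\hat\rho_t)_+\ge\varepsilon_t,\qquad \Tr(\rho_t-s\hat\rho_t)_-\ge\varepsilon_t-1+s .
\]
Consequently
\[
S_t\ge Z_t\int_{1-\varepsilon_t}^1\sqrt{\varepsilon_t(\varepsilon_t-1+s)}\,ds=\tfrac16Z_t\|\rho_t-\hat\rho_t\|_1^2 .
\]
Together with \eqref{eq:decay}, this proves the first mean bound. The second follows from $1-\F_t\le\|\rho_t-\hat\rho_t\|_1$ and the Cauchy--Schwarz inequality.

The process $S_t/Z_t$ is a nonnegative continuous $\PP$-super-martingale. For $\gamma<c_J$ and integer $k$, the maximal inequality gives
\[
\PP\Big(\sup_{t\ge k}S_t/Z_t\ge e^{-2\gamma k}\Big)\le\tfrac43S_0\,e^{-2(c_J-\gamma)k}.
\]
The Borel--Cantelli lemma then shows that $\PP(\mathcal E)=1$.

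(ii) The ratio $\Lambda_t=\hat Z_t/Z_t$ is a positive $\PP$-martingale, so it has a finite limit $\Lambda_\infty$. Let $\mathcal E'=\{\Lambda_\infty>0\}$. Keep the same control, viewed as a function of the record, and start a third filter $\tilde\rho_t$ at $\frac12(\rho_0+\hat\rho_0)$. By linearity of $\Phi_t$,
\[
\rho_t-\tilde\rho_t=\frac{\Lambda_t}{1+\Lambda_t}(\rho_t-\hat\rho_t).
\]
Part (i) applies to $\tilde\rho_t$ with $\kappa=2$. Hence $\mathcal E'\subset\mathcal E$ up to a null set.

By Lemma~\ref{lem:basic}(b), $\sqrt{\Lambda_t\F_t}=\sqrt{\F(\Phi_t\rho_0,\Phi_t\hat\rho_0)}/Z_t$ is a $\PP$-sub-martingale. It is dominated by $\sqrt{\Lambda_t}$, which is bounded in $L^2$. Therefore
\[
\sqrt{\Lambda_t\F_t}\le\E\big(\sqrt{\Lambda_\infty}\mid\mathcal Y_t\big)\le\sqrt{\Lambda_t\,\PP(\mathcal E'\mid\mathcal Y_t)} .
\]
Thus $\F_t\le\PP(\mathcal E'\mid\mathcal Y_t)$. By L\'evy's zero--one law, $\F_t\to0$ almost surely outside $\mathcal E'$. In particular $\mathcal E=\mathcal E'$ up to a null set, and (ii) follows.
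\end{proof}

\section{Asymptotics of the coupled system under state feedback}\label{sec:state}

We now specialize to the feedback \eqref{eq:statefb} and examine the second alternative in Theorem~\ref{thm:main}(ii). No relation between the initial states is assumed.

\begin{theorem}\label{thm:state}
Let $\eta\in(0,1]$, $M>0$ and $\rho_0,\hat\rho_0\in\mathcal S_N$, and let $H_t$ be given by \eqref{eq:statefb} with $u$ Lipschitz.
\begin{enumerate}
\item[(i)] Almost surely outside $\mathcal E$, one has $u(\hat\rho_t)\to0$ and $(\rho_t)_{kk}(\hat\rho_t)_{kk}\to0$ for every $k$.
\item[(ii)] If $u(\Pi_k)\ne0$ for every $k$, then $\PP(\mathcal E)=1$.
\item[(iii)] If $u(\Pi_k)\ne0$ for every $k\ne\bar k$, then $\hat\rho_t\to\Pi_{\bar k}$ almost surely outside $\mathcal E$.
\end{enumerate}
\end{theorem}

\begin{proof}
We work in the original, nonrotating frame. Under $\PP$, the pair $(\rho_t,\hat\rho_t)$ solves an equation with Lipschitz coefficients driven by $W$, so it is a Feller Markov process. Let $\varphi(\rho,\hat\rho)$ be the mean of $\F_1$ when the pair starts at $(\rho,\hat\rho)$. This function is continuous, and by Theorem~\ref{thm:main}(ii),
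\[
\varphi(\rho_t,\hat\rho_t)=\E(\F_{t+1}\mid\mathcal Y_t)\le\PP(\mathcal E\mid\mathcal Y_t).
\]
Almost surely outside $\mathcal E$, all accumulation points of the pair are therefore zeros of $\varphi$. It suffices to prove that every zero $(\rho,\hat\rho)$ of $\varphi$ has the following three properties:
\begin{enumerate}
\item[(a)] $\rho_{kk}\hat\rho_{kk}=0$ for all $k$;
\item[(b)] $u(\hat\rho)=0$;
\item[(c)] $u(\Pi_k)=0$ for the smallest and for the largest index $k$ such that $\hat\rho_{kk}>0$.
\end{enumerate}

Start the pair at such a point, and let $\sigma_t,\tau_t$ be the unnormalized actual and estimated states. Both solve
\[
dX_t=\big(-i[H_t,X_t]-\tfrac\lambda2[J_z,[J_z,X_t]]\big)dt+(J_zX_t+X_tJ_z)\,dY_t .
\]
We have $\F(\sigma_1,\tau_1)=0$ almost surely. By Lemma~\ref{lem:basic}(b) and continuity, $\sigma_t\tau_t=0$ on $[0,1]$. We will use the following fact about an It\^o process with continuous coefficients. Almost surely, on any nontrivial interval where the process vanishes, its diffusion and drift coefficients vanish too.

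If $\sigma_tJ_z^j\tau_t=0$ on $[0,1]$, the diffusion coefficient of this process reduces to $2\sigma_tJ_z^{j+1}\tau_t$. By induction, $\sigma_tJ_z^j\tau_t=0$ for all $j$, so $\sigma_t\Pi_k\tau_t=0$ for all $k$. Thus, for each $t\le1$ and each $k$, either $\sigma_te_k=0$ or $\tau_te_k=0$. At $t=0$ this is (a).

Suppose that $u(\hat\rho_t)\ne0$ at some time in $[0,1]$. Then there are an index $k$ and a nontrivial interval on which both $u(\hat\rho_t)$ and $\tau_te_k$ are nonzero. On this interval $\sigma_te_k=0$. The drift of $\sigma_te_k$ reduces there to $iu(\hat\rho_t)\sigma_tJ_ye_k$, so $\sigma_tJ_ye_k=0$. The diffusion coefficient of the latter process then gives $\sigma_tJ_zJ_ye_k=0$. The span of $J_ye_k$ and $J_zJ_ye_k$ contains the basis vectors adjacent to $e_k$, so $\sigma_t$ annihilates them on the same interval. Repeating the argument, we reach $\sigma_t=0$, which is impossible. Hence $u(\hat\rho_t)=0$ on $[0,1]$ almost surely. In particular (b) holds.

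With the control equal to zero, the linear equation can be solved entry by entry:
\[
(\tau_1)_{jk}=C_{jk}\,\hat\rho_{jk}\,e^{(2J-j-k)Y_1},
\]
with nonzero constants $C_{jk}$. So $\hat\rho_1=\Theta(Y_1)$ for a continuous map $\Theta:\R\to\mathcal S_N$. Since $Y_1$ has full support, $u(\Theta(y))=0$ for all $y$. As $y\to\pm\infty$, $\Theta(y)$ tends to the eigenstates named in (c). This proves (c).
\end{proof}

\begin{remark}
For $J=\frac12$, part (i) implies that $\min_k(\hat\rho_t)_{kk}\to0$ outside $\mathcal E$, so that $\hat\rho_t$ approaches $\{\Pi_0,\Pi_1\}$. Parts (i) and (ii) thus contain the main proposition of \citet{LAM19}, with exponential convergence in place of convergence.
\end{remark}

\section{The spin-$\frac12$ rate and limits of the results}\label{sec:sharp}

For two levels, compactness can be replaced by a computation with determinants. Related determinant identities for a single state are used in the study of purification; see \citet{Liu}. Here we apply one to differences of states.

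\begin{proposition}\label{prop:qubit}
Let $J=\frac12$ and $\eta\in(0,1]$. For every admissible control and all initial states, almost surely,
\begin{equation}\label{eq:path}
Z_t\hat Z_t(1-\F_t)\le(1-\F_0)\,e^{-\eta Mt}\qquad\text{for all }t\ge0 .
\end{equation}
Consequently $\sup_te^{\eta Mt}(1-\F_t)<\infty$ almost surely on $\mathcal E$. If $\rho_0\le\kappa\hat\rho_0$, then
\[
\E(1-\F_t)\le\E\sqrt{1-\F_t}\le\sqrt{\kappa(1-\F_0)}\;e^{-\eta Mt/2}.
\]
\end{proposition}

\begin{proof}
Write a Hermitian solution of \eqref{eq:lin} as $X=\frac12(x_0I+\mathbf x\cdot\pauli)$, and let $\mathbf x_\perp$ be the part of $\mathbf x$ orthogonal to $n_t$. Then
\[
dx_0=n_t\cdot\mathbf x\,dY_t,\qquad d\mathbf x=-\tfrac\lambda2\mathbf x_\perp dt+x_0n_t\,dY_t .
\]
For $q=\|\mathbf x\|^2-x_0^2=-4\det X$, the martingale terms cancel and
\[
dq=-\big(q+(\lambda-1)\|\mathbf x_\perp\|^2\big)dt .
\]
Hence $-\det\Phi_tX\le-e^{-t}\det X$. In dimension two, $\F(\sigma,\tau)=\Tr(\sigma\tau)+2\sqrt{\det\sigma\det\tau}$, and so
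\[
\Delta(\sigma,\tau)=\sup_{c>0}\frac{-\det(\sigma-c\tau)}c .
\]
It follows that $\Delta(\Phi_t\rho_0,\Phi_t\hat\rho_0)\le e^{-t}\Delta(\rho_0,\hat\rho_0)$, which is \eqref{eq:path}.

The positive $\PP$-martingale $1/Z_t$ has bounded paths, and $\Lambda_\infty>0$ on $\mathcal E$. Since $Z_t\hat Z_t=Z_t^2\Lambda_t$, the second assertion follows. Finally, $\E\sqrt{1-\F_t}=\EQ(Z_t\sqrt{1-\F_t})$, and we conclude with \eqref{eq:path} and $Z_t\le\kappa\hat Z_t$.
\end{proof}

\subsection*{Examples}

\begin{example}[The mean rate cannot exceed $\eta M/2$]
Let $J$ and $\eta$ be arbitrary. Take $H_t=0$, $\rho_0=\Pi_0$ and $\hat\rho_0=\frac12(\Pi_0+\Pi_1)$. In the rescaled time, solving the linear equation gives $1-\F_t=(1+e^{2W_t+2t})^{-1}$. Hence
\[
\E(1-\F_t)\ge\tfrac12\PP(W_t\le-t)=e^{-t/2+o(t)} .
\]
So the dependence on $\eta$ and $M$ of the mean rate in Theorem~\ref{thm:main} is optimal for every $J$. The mean rate in Proposition~\ref{prop:qubit} is the best one valid for all controls.
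\end{example}

\begin{example}[A quadratic Hamiltonian can prevent convergence]
Let $J=1$, $\eta\in(0,1]$ and $H_t=u_t(J_xJ_y+J_yJ_x)$. Take $\rho_0=\Pi_1$ and $\hat\rho_0=I/3$. We construct a causal, locally bounded control $u$ for which $\F_t$ has a limit in $(0,1)$ almost surely. It is a pulsed version of the protocol of \citet{Jac}, applied to two of the three levels.

Both $J_z$ and $J_xJ_y+J_yJ_x$ annihilate $e_1$. On the span of $e_0,e_2$ they act as the Pauli matrices $\sigma_z$ and $\sigma_y$. Thus $\rho_t=\Pi_1$, $Y=W$, and
\[
\hat\rho_t=\frac{\Pi_1+\beta_t\tau_t}{1+\beta_t},\qquad \F_t=\frac1{1+\beta_t},\qquad d\beta_t=2z_t\beta_t\,dW_t,\quad\beta_0=2 .
\]
Here time is rescaled, $\tau_t$ is a normalized state on that span, and $z_t=\Tr(\sigma_z\tau_t)$. The control rotates the Bloch vector of $\tau_t$ about the $y$ axis. All the other coefficients in the equation of this vector are bounded.

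Divide $[0,\infty)$ into consecutive intervals $I_k$ of length $1/k$, $k\ge2$. During the first $k^{-2}$ time units of $I_k$, apply a constant control of size $O(k^2)$ which, acting alone, would bring the Bloch vector at the start of $I_k$ into the plane $z=0$. Set $u=0$ on the rest of $I_k$. In the frame rotating with the control, the mean square displacement of the Bloch vector within $I_k$ is $O(1/k)$. Hence $\E z_t^2=O(1/k)$ after the pulse, and $\E\int_{I_k}z_t^2\,dt=O(k^{-2})$. It follows that $\int_0^\infty z_t^2\,dt<\infty$ almost surely. So $\beta_t$ converges to a limit in $(0,\infty)$, as required.
\end{example}

\section{Conclusion}

For a monitored spin with known parameters and a Hamiltonian linear in the spin operators, a filter started from a state of full rank converges at a rate at least $c_J\eta M$ under every admissible control. For the Lipschitz state feedback \eqref{eq:statefb}, the rank condition can be dropped from the almost sure statement if $u$ is nonzero at the eigenstates of $J_z$. The best constant in the mean rate is $\frac12$ for spin-$\frac12$. For $J\ge1$ we only know that it lies in $(0,\frac12]$, and we do not know whether it stays bounded away from zero as $J$ grows.

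\end{document}
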